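# Extrapolation limits of robust and adaptive control with Gaussian process models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust adaptive model predictive control with Gaussian process models keeps a margin to the constraints and uses online data to reduce it. We study how fast any controller with the same safety guarantee can approach the margin that a known model permits. We consider an isotropic kernel and a state constraint on which the disturbance and the unknown function act directly, while the input does not. During operation, the disturbance stays strictly inside its assumed bound. The margin then depends on the model in a layer that cannot be visited safely, so the model has to be extrapolated.

We prove lower bounds on the gap that remains after $N$ measurements. The bound is a positive constant for Matérn kernels, $N^{-\theta/2-o(1)}$ for rational quadratic kernels, and $N^{-1/2+(\kappa-o(1))/\ln\ln N}$ for the squared exponential kernel. Here, $\kappa>0$ is explicit and $\theta$ is a harmonic measure, which is exponentially small in the ratio of layer width to length scale. For a two-state system operated at zero disturbance, we construct a safe controller that attains both rates with the same $\theta$ and $\kappa$. For this system, the gap can be closed if and only if the logarithmic integral of the kernel's spectral density diverges.

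## 1 Introduction

Robust model predictive control (MPC) satisfies constraints by keeping a distance from them. One part of this margin absorbs disturbances, and another accounts for model error. Robust adaptive MPC reduces the second part during operation, usually by estimating finitely many parameters [2]. Dubied, Lahr, Zeilinger and Köhler [1] extend this approach to unknown functions modeled by Gaussian processes (GPs). Their GP-RAMPC scheme satisfies the constraints at all times with a prescribed probability, for all bounded disturbances.

The tube in [1] uses the data only through the GP error bound on the nominal trajectory. The rest of the tube is covered by a prior bound on the gradient of the unknown function, and the resulting conservatism does not decrease with data. One may hope to remove it by exploring actively, by redesigning the contraction metric online, or by computing exact reachable sets. We ask how much all such modifications together can achieve.

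Safe learning of dynamics has been studied from several directions. Safety filters enlarge a safe set as a GP model improves [5]. The exploration scheme in [3] reaches near-optimal performance, up to a tolerance that must exceed a multiple of the noise bound. Its sample complexity lower bound comes from GP bandits [4], where every input can be queried. Obstructions caused by safety itself are studied for system identification in [6], and as an equilibrium between feasible region and model uncertainty in [7]. The closest argument to ours is due to Saligrama [8], who derives linear regret when little information is available before a controller must commit to an action that is unsafe for another model. To our knowledge, the optimal rate at which a nonparametric constraint margin can be learned safely has not been determined.

*Contribution:* We show that this rate is governed by analytic continuation. For a constraint on which the disturbance and the unknown function act directly and the input does not, and for disturbances that remain strictly inside their bound, we provide

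1. an explicit layer next to the constraint that safe controllers cannot explore (Lemma 1);
2. kernel-dependent lower bounds for every safe controller, in any state dimension (Thm. 1);
3. a safe controller that matches these bounds on a two-state system operated at zero disturbance (Thm. 2);
4. for that system, a necessary and sufficient condition on the kernel for reaching the known-model operating point (Cor. 1).

The analytic tools are classical. Extrapolation rates for a given data set are known [9–11], the criterion for unique continuation goes back to Ingham and Levinson [12, 13], and the statistical step is Le Cam's two-point method [16]. Our contribution is to show that the safety requirement forces this extrapolation problem on every controller, and that its rates are attained in closed loop.

*Outline:* Section 2 states the problem. Section 3 presents the lower bounds and Section 4 the matching controller. Section 5 evaluates the exponents. All proofs are in Appendix A.

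*Notation:* The Euclidean norm is $\|\cdot\|$, the supremum norm is $\|\cdot\|_\infty$, and vector inequalities hold componentwise. The reproducing kernel Hilbert space (RKHS) of a kernel $k$ is $\mathcal H_k$, with norm $\|\cdot\|_k$. We write $\operatorname{sinc}s=\sin(s)/s$, and $T_m$ is the Chebyshev polynomial of degree $m$. Positive constants $c,C$ may change from line to line. They do not depend on the sample size, the epoch or the polynomial degree.

## 2 Problem setup & preliminaries

We first define the system and the admissible controllers (Sec. 2.1), and then the kernels (Sec. 2.2).

### 2.1 Problem setup

We consider the system class of [1], with a disturbance that enters through the same channel as the unknown function $g$:
$$\dot x=f(x)+B(x)u+G\,(g(x)+d),\qquad x(0)=x_0. \tag{1}$$
The input takes values in a compact set $\mathbb U$, the disturbance satisfies $|d|\le\bar d$, and the state must remain in a compact set $\mathbb X\subset\mathbb R^n$ that contains $x_0$.

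**Assumption 1.** The functions $f$ and $B$ are continuously differentiable and globally Lipschitz. The set $\mathbb X$ lies in $\{x_1\ge0\}$, and $x_1(0)>0$. The first row of $B(x)$ is zero, and $G_1=1$.

Thus, $\dot x_1=v(x)+d$ with $v:=f_1+g$. This structure occurs when an actuator with its own dynamics protects a disturbed variable. Examples are a speed limit with unknown drag and engine lag, and a temperature limit with unknown reaction heat and a cooling jacket.

A controller is any causal, possibly randomized, policy for which the closed loop is well posed. It observes the state exactly and continuously. At the times $t_i=iT_{\mathrm s}$, $i\ge1$, it also receives
$$y_i=g(x(t_i))+\varepsilon_i,$$
where the $\varepsilon_i$ are independent and Gaussian, with mean zero and variance $R^2>0$. In addition, it may use $N_0$ offline measurements of the same kind, taken at arbitrary fixed locations. It knows a set $\mathcal G\subset\mathcal H_k$ that contains $g$.

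**Definition 1.** Given $p\in(0,1)$, a controller is *safe* if
$$\mathbb P[x(t)\in\mathbb X,\ \forall t\ge0]\ge1-p$$
for every $g\in\mathcal G$ and every disturbance with $|d|\le\bar d$. The disturbance may depend causally on the state.

This is the guarantee of [1, Thm. 4]. There, $\mathcal G$ is defined by a norm bound $B_g$ and a gradient set $\mathbb S$. A function is an interior point of that class if $\|g\|_k<B_g$ and its gradient on $\mathbb X$ lies in the interior of $\mathbb S$.

Safety is required for all disturbances. Performance is evaluated for an *operating disturbance*, which is a fixed signal with
$$|d(t)|\le d_0<\bar d. \tag{2}$$
This covers nominal operation, $d\equiv0$, and every situation in which $\bar d$ strictly overestimates the actual disturbance.

**Definition 2.** A state $x^\star$ with $x_1^\star>0$ is *critical* for $g$ if there is a time $T$ with the following property. For $d\equiv-\bar d$ and every input, the trajectory from $x^\star$ reaches $x_1=0$ no later than $T$.

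At a critical state, even a controller that knows $g$ has no margin to spare. In Section 4, the best steady state for a known model is critical. We measure performance by the closest approach
$$\Delta_N:=\min_{0\le t\le t_N}\|x(t)-x^\star\|.$$
A lower bound on $\Delta_N$ bounds the tracking error at all times up to $t_N$.

### 2.2 Gaussian process kernels

**Assumption 2.** The function $g$ depends on the first $n_g$ states, with $1\le n_g\le n$. In these variables,
$$k(x,x')=\int_{\mathbb R^{n_g}}e^{\mathrm i\xi^\top(x-x')}\,e^{-q(\|\xi\|)}\,\mathrm d\xi,$$
where $q:[0,\infty)\to\mathbb R$ is continuous and non-decreasing, and $\int\|\xi\|^2e^{-q(\|\xi\|)}\mathrm d\xi<\infty$.

For $\phi(x)=\int e^{\mathrm i\xi^\top x}\hat\phi(\xi)\,\mathrm d\xi$, the RKHS norm is $\|\phi\|_k^2=\int|\hat\phi|^2e^{q}$ [14, Ch. 10]. By the Cauchy–Schwarz inequality, every $\phi\in\mathcal H_k$ is continuously differentiable, with
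$$\|\phi\|_\infty+\|\nabla\phi\|_\infty\le C\|\phi\|_k. \tag{3}$$

The standard kernels satisfy Assumption 2:

- Matérn kernels of smoothness $\nu>1$ have $q(\xi)=O(\ln\xi)$.
- Rational quadratic kernels $(1+\|x-x'\|^2/\ell^2)^{-\beta}$ with $\beta>n_g/2$ have $q(\xi)/\xi\to\ell$.
- The squared exponential kernel has a quadratic $q$.

## 3 Lower bounds for safe controllers

In this section, we first locate the data that a safe controller can collect. We then bound the performance that these data can certify.

### 3.1 The unexplored layer

**Definition 3.** An interval $[a,b]$ with $0<a<b$ that contains $x_1(0)$ is *confining* for $g$ if the following hold:

- (C1) From every $x\in\mathbb X$ with $x_1<a$ and $v(x)\le d_0$, the disturbance $d\equiv-\bar d$ drives the state out of $\mathbb X$ for every input.
- (C2) Every trajectory from $x_0$ with $|d|\le d_0$ satisfies $x_1\le b$ as long as it stays in $\mathbb X$.

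Under (2), the variable $x_1$ can reach a new minimum only at a state with $v(x)\le d_0$. By (C1), entering the layer $\{x_1<a\}$ therefore exposes the controller to a violation that it cannot prevent.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $A>0$ bound $|\nabla v(x)^\top(f(x)+B(x)u+G(g(x)-\bar d))|$ on $\mathbb X\times\mathbb U$. Then $[a,b]$ is confining for*
$$a=\min\Big\{x_1(0),\ \frac{(\bar d-d_0)^2}{2A}\Big\}\qquad\text{and any}\qquad b>\max_{x\in\mathbb X}x_1 .$$

### 3.2 Reduction to extrapolation

The next result converts a function that is small on the confining interval and large near the constraint into a performance bound.

**Proposition 1.** *Let Assumptions 1 and 2 and condition (2) hold. Let $x^\star$ be critical and $[a,b]$ be confining for $g\in\mathcal G$. Fix $a'\in(0,a)$, $b'>b$ and $0<\eta<\min\{a',x_1^\star\}$. Then there is a constant $c_\eta>0$ with the following property.*

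*Suppose that $g-\phi\in\mathcal G$, that $0\le\phi\le\min\{1,\bar d-d_0\}$ everywhere, and that*
$$\phi(x)\le\phi_{\rm in}\ \text{ if }x_1\in[a',b'],\qquad \phi(x)\ge\phi_{\rm out}>0\ \text{ if }x\in\mathbb X,\ x_1\le\eta .$$
*Then every safe controller satisfies, for all $N$,*
$$\mathbb P[\Delta_N\le c_\eta\phi_{\rm out}]\le p+\frac1{2R}\sqrt{N\phi_{\rm in}^2+N_0\|\phi\|_\infty^2}. \tag{4}$$

Exact state observations do not help to distinguish $g$ from $g-\phi$, since the disturbance can compensate for the difference. Only the noisy measurements remain, and they give the last term in (4).

### 3.3 Main lower bound

For $\ell>0$ and $\alpha>1$, define
$$\theta_\ell(a,b):=\frac{\int_a^\infty W(s)\,\mathrm ds}{\int_0^\infty W(s)\,\mathrm ds},\qquad W(s):=\Big[\sinh\frac{\pi s}{\ell}\,\sinh\frac{\pi(s+b-a)}{\ell}\Big]^{-1/2}, \tag{5}$$
$$\kappa_\alpha(a,b):=\frac{\alpha}{2(\alpha-1)}\operatorname{arccosh}\frac{b+a}{b-a}. \tag{6}$$
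Both expressions are continuous in their parameters. The number $\theta_\ell$ is the harmonic measure of the slit $[a,b]$ in the strip $\{|\operatorname{Im}z|<\ell/2\}$, evaluated at the constraint $z=0$. Since $W(s+a)\le e^{-\pi a/\ell}W(s)$, we have
$$0<\theta_\ell(a,b)\le e^{-\pi a/\ell}. \tag{7}$$

**Theorem 1.** *Let Assumptions 1 and 2 and condition (2) hold, and let $g$ be an interior point of $\mathcal G$ in $\mathcal H_k$. Let $x^\star$ be critical and $[a,b]$ be confining for $g$. For every $\epsilon>0$, there are $\Delta>0$ and $N_1$ such that, for every safe controller and every $N\ge N_1$, the following hold with probability at least $1-p-\epsilon$:*

1. *If $\int_1^\infty q(\xi)\xi^{-2}\mathrm d\xi<\infty$, then $\Delta_N\ge\Delta$.*
2. *If $\limsup_{\xi\to\infty}q(\xi)/\xi\le\ell$, then $\Delta_N\ge N^{-\theta_\ell(a,b)/2-\epsilon}$.*
3. *If $\limsup_{\xi\to\infty}q(\xi)/\xi^\alpha<\infty$ for some $\alpha>1$, then*
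$$\Delta_N\ge N^{-1/2+(\kappa_\alpha(a,b)-\epsilon)/\ln\ln N}.$$

Theorem 1 places no restriction on the tube, the error bound, the exploration strategy or the computational effort. For Matérn kernels, a positive gap persists for all times. For rational quadratic kernels, (7) makes the exponent exponentially small in the width of the layer. For the squared exponential kernel, the gap exceeds $N^{-1/2}$ by more than any power of $\ln N$.

## 4 A controller that attains the bounds

We now show that the condition in part 1 and the constants in parts 2 and 3 cannot be improved in general.

### 4.1 A two-state system

Let $\bar u:=1+1/e$, and consider
$$\dot x_1=-x_1+x_2+g(x_1)+d,\qquad \dot x_2=-x_2+u, \tag{8}$$
with $\bar d=1$, $\mathbb U=[-1,\bar u]$, $\mathbb X=[0,4]\times[-2,2]$ and $x_0=(1,1)$. The kernel satisfies Assumption 2 with $n_g=1$. For any $B_g>0$, let
$$\mathcal G=\{g:\ \|g\|_k\le B_g,\ \|g\|_\infty\le\tfrac1{20},\ \|g'\|_\infty\le\tfrac1{20}\}.$$
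All trajectories satisfy $x_2\in[-1,\bar u]$ and $x_1<4$. Hence, only the constraint $x_1\ge0$ can be violated.

For a constant input $r$ and $d=0$, the steady state is $x_g(r):=(s_g(r),r)$, where $s_g(r)$ is the unique solution of $s-g(s)=r$. We define the *clearance* of a state $x$ as
$$h_g(x):=\inf_{t\ge0}x_1(t)\quad\text{along (8) with }x(0)=x,\ u\equiv\bar u,\ d\equiv-1 .$$

**Lemma 2.** *For every $g\in\mathcal G$, the equation $h_g(x_g(r))=0$ has a unique solution $r^\star\in\mathbb U$, and $r^\star\in(1/4,1/2)$. Moreover:*

1. *The steady state $x^\star:=x_g(r^\star)$ is critical, and no steady state with $r<r^\star$ can be protected against all disturbances.*
2. *The interval $[a,b]:=[s_g(r^\star),s_g(\bar u)]$ is confining for $d_0=0$.*
3. *A controller that knows $g$ can satisfy the constraints for all disturbances and converge exponentially to $x^\star$ when $d\equiv0$.*

Thus, $x^\star$ is the lowest steady state that a known model permits. Like the reference in [1], it depends on $g$ and lies in the interior of the constraints.

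### 4.2 Algorithm

The controller sweeps the steady states that are currently certified and discards models that disagree with the measurements. A safety filter in the sense of [5] overrides the sweep when necessary. Let
$$\tau_j:=R\sqrt{2^{1-j}\ln\big(2^{j+1}(j^3+1)/p\big)}.$$

**Algorithm 1.** Set $\mathcal G_0=\mathcal G$. For each epoch $j=1,2,\dots$:

1. Let $r_j$ be the smallest $r\in[0,1/2]$ such that $h_{g_1}(x_{g_2}(r))\ge2^{-j-4}$ for all $g_1,g_2\in\mathcal G_{j-1}$.
2. Apply $j^3+1$ equally spaced constant inputs from $r_j$ to $\bar u$. Hold each for a block of $2^j$ sampling periods.
3. Let $\mathcal G_j$ consist of those $\tilde g\in\mathcal G_{j-1}$ for which, in every block of the epoch, the average of $y_i-\tilde g(x_1(t_i))$ has modulus at most $\tau_j$.

*Override:* If $\inf_{\tilde g\in\mathcal G_{j-1}}h_{\tilde g}(x(t))\le0$ at some time in epoch $j$, or if $\mathcal G_j$ is empty, apply $u=\bar u$ from then on.

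### 4.3 Theoretical properties & discussion

**Theorem 2.** *Algorithm 1 is a safe controller for system (8). Let $g\in\mathcal G$ and $d\equiv0$, and take $x^\star$ and $[a,b]$ from Lemma 2. With probability at least $1-p$, the following hold:*

1. *If $\int_1^\infty q(\xi)\xi^{-2}\mathrm d\xi=\infty$, then $\Delta_N\to0$.*
2. *If $\liminf_{\xi\to\infty}q(\xi)/\xi\ge\ell>0$, then $\Delta_N\le N^{-\theta_\ell(a,b)/2+o(1)}$.*
3. *If $\liminf_{\xi\to\infty}q(\xi)/\xi^\alpha>0$ for some $\alpha>1$, then*
$$\Delta_N\le N^{-1/2+(\kappa_\alpha(a,b)+o(1))/\ln\ln N}.$$

Theorems 1 and 2 match for each individual $g$ in the interior of $\mathcal G$. Together, they give the following classification.

**Corollary 1.** *Consider system (8) with $d\equiv0$, $p<1/2$ and $g$ in the interior of $\mathcal G$. A safe controller with $\mathbb P[\Delta_N\to0]>p$ exists if and only if $\int_1^\infty q(\xi)\xi^{-2}\mathrm d\xi=\infty$. The best decay that a safe controller achieves with probability greater than $p$ is as follows.*

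| Spectral decay | Example | Best decay of $\Delta_N$ |
|---|---|---|
| integral converges | Matérn | does not tend to zero |
| integral diverges, $q(\xi)=o(\xi)$ | $q(\xi)=\xi/\ln(e+\xi)$ | tends to zero, but at no polynomial rate |
| $q(\xi)/\xi\to\ell>0$ | rational quadratic | $N^{-\theta_\ell/2+o(1)}$ |
| $q(\xi)$ of order $\xi^\alpha$, $\alpha>1$ | squared exponential ($\alpha=2$) | $N^{-1/2+(\kappa_\alpha+o(1))/\ln\ln N}$ |

The second row follows from part 2 of Theorem 1 and (7) by letting $\ell\to0$.

**Remark 1.** These losses are specific to nonparametric models. Suppose that $\mathcal G$ is restricted to a finite-dimensional space of real-analytic functions. All norms on this space are equivalent, and the proof of Theorem 2 gives $\Delta_N=O(N^{-1/2}\ln^2N)$. The losses are also not caused by a lack of controllability, since every height in $(0,b]$ is an admissible steady state of (8).

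For the scheme in [1], the answer to our question thus depends on the kernel. With a Matérn kernel and under the conditions of Theorem 1, no safe modification can remove the influence of the prior on the margin. With an analytic kernel, this is possible for system (8), at the rates of Corollary 1 and no faster.

The results have the following limits. The lower bound needs $d_0<\bar d$, since a disturbance that attains its bound may carry the state into the layer. Assumption 1 does not cover the ground constraint of the quadrotor in [1], on which $g$ acts only through a velocity. Sharpness is proved for system (8) and for the closest approach $\Delta_N$. Finally, Algorithm 1 is not designed for computational efficiency.

## 5 Numerical example

We evaluate the formulas for system (8) with $g=0$. In this case, $x^\star=(1/e,1/e)$ and $[a,b]=[1/e,1+1/e]$.

The contraction condition [1, Asm. 2] holds with zero feedback gain, $M=\operatorname{diag}(1,100)$ and $\rho=0.9$. The constants of [1, Thm. 1] are then $L_G=1/20$ and $E_M=1$. For this metric, the terminal set in [1, Prop. 2] requires a nominal height of at least $E_M/(\rho-L_G)>1.17$, regardless of the data. The known-model optimum is $1/e\approx0.37$.

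With a rational quadratic kernel, approaching this optimum to within $\Delta$ takes $\Delta^{-2/\theta_\ell+o(1)}$ measurements as $\Delta\to0$. Inequality (7) gives the following values, compared with the exponent $2$ from Remark 1.

| Length scale $\ell$ | $1$ | $1/2$ | $1/4$ |
|---|---|---|---|
| Lower bound on $2/\theta_\ell$ | $6.3$ | $20$ | $203$ |

For the squared exponential kernel, $\kappa_2=\operatorname{arccosh}(1+2/e)\approx1.15$ for every length scale.

## 6 Conclusion

We have derived lower bounds for all controllers that provide the safety guarantee of robust adaptive GP-MPC. They apply to constraints that the disturbance affects directly and the input does not, when the disturbance stays strictly inside its bound. The constraint margin must then be extrapolated, and the spectral decay of the kernel limits how fast it can be learned. A two-state example attains the bounds. Open problems include matching upper bounds for general systems, and sharp rates under disturbances that attain their bound.

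## Appendix A: Details of the proofs

Appendix A.1 collects the classical results that we use. Appendices A.2–A.4 prove the lower bound, and Appendices A.5 and A.6 prove the upper bound.

### A.1 Preparatory results

For $\varrho>1$, let $E_\varrho$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. Let $D_\ell:=\{|\operatorname{Im}z|<\ell/2\}$. Facts (F1)–(F3) are standard [15].

**(F1)** We have $|T_m|\le1$ on $[-1,1]$ and $|T_m|\le\varrho^m$ on $E_\varrho$. For real $|s|\ge1$, we have $|T_m(s)|\ge\frac12e^{m\operatorname{arccosh}|s|}$.

**(F2)** Let $P$ be a polynomial of degree at most $m$ with $|P|\le1$ on $[-1,1]$. Then $|P'|\le m^2$ on $[-1,1]$, and $|P(s)|\le e^{m\operatorname{arccosh}|s|}$ for real $|s|\ge1$.

**(F3)** If $F$ is analytic with $|F|\le K$ on $E_\varrho$, then $F=\sum_ic_iT_i$ on $E_\varrho$, with $|c_i|\le2K\varrho^{-i}$.

**(F4)** (Levinson's theorem [12, Ch. VII].) Let $\mu$ be a finite complex measure on $\mathbb R$ with $\int_0^\infty(1+\xi^2)^{-1}\ln|\mu|([\xi,\infty))\,\mathrm d\xi=-\infty$. If the Fourier transform of $\mu$ vanishes on an interval, then $\mu=0$.

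**(F5)** For every $\ell>0$ and $a<b$, there are $\varrho>1$ and a conformal map $\psi$ of $D_\ell$ onto $E_\varrho$ that is real and increasing on $\mathbb R$, with $\psi([a,b])=[-1,1]$. For $s<a$,
$$\operatorname{arccosh}|\psi(s)|=\big(1-\theta_\ell(a-s,b-s)\big)\ln\varrho. \tag{9}$$

To obtain (F5), note that the hyperbolic length of $[-1,1]$ in $E_\varrho$ decreases continuously from $\infty$ to $0$ as $\varrho$ grows. Choose $\varrho$ so that it equals the hyperbolic length of $[a,b]$ in $D_\ell$. Both domains are symmetric about the real axis, so the Riemann map with $\psi(a)=-1$ and $\psi'(a)>0$ has the stated properties. The harmonic measure of $[a,b]$ in $D_\ell\setminus[a,b]$ is then $1-\ln|\psi+\sqrt{\psi^2-1}|/\ln\varrho$.

To compute this harmonic measure, map the upper half of the strip to the upper half-plane by $\omega=e^{2\pi z/\ell}$. The Schwarz–Christoffel integral of $[\omega(e^{2\pi a/\ell}-\omega)(e^{2\pi b/\ell}-\omega)]^{-1/2}$ maps the half-plane to a rectangle. There, the harmonic measure equals $0$ and $1$ on two opposite sides and has zero normal derivative on the other two. It is therefore linear, and substituting back gives (5) and (9).

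### A.2 Proof of Lemma 1

Condition (C2) holds by the choice of $b$. For (C1), start from a state with $x_1<a$ and $v(x)\le d_0$, and apply $d\equiv-\bar d$. As long as the state is in $\mathbb X$, we have $\dot x_1(t)\le-(\bar d-d_0)+At$. If it remained in $\mathbb X$ until $t=(\bar d-d_0)/A$, then
$$x_1(t)<a-\frac{(\bar d-d_0)^2}{2A}\le0,$$
which is a contradiction. □

### A.3 Proof of Proposition 1

Under the model $g-\phi$, the disturbance $\tilde d+\phi(x)$ produces the same vector field as the disturbance $\tilde d$ under $g$. We call $\tilde d$ the effective disturbance. Since $0\le\phi\le\bar d-d_0$, every value
$$\tilde d\in[-\bar d-\phi(x),\ d_0] \tag{10}$$
can be realized under $g-\phi$ by an admissible disturbance.

**Part I [States near $x^\star$ cannot be protected under $g-\phi$]:** Let $\Lambda$ be a Lipschitz constant of $x\mapsto f(x)+B(x)u+Gg(x)$, uniform in $u\in\mathbb U$. Let $V>0$ bound $|\dot x_1|$ on $[0,T]$ along all trajectories in Definition 2. Set $C_G:=1+2\|G\|$, fix
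$$\lambda>\max\{2+2\Lambda C_G,\ 4C_G/\eta,\ 4V/\eta\},$$
and let $c_\eta:=e^{-\lambda T}/\lambda^2$.

Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\eta/2]$ and $0$ on $[\eta,\infty)$. Start at time $0$ from a state within distance $c_\eta\phi_{\rm out}$ of $x^\star$, and apply
$$\tilde d=-\bar d-\zeta(t)\chi(x_1),\qquad \zeta(t):=\phi_{\rm out}e^{\lambda(t-T)},\quad t\in[0,T]. \tag{11}$$
This choice satisfies (10) on $\mathbb X$. Outside $\mathbb X$, we clip it to the interval (10).

Suppose that $x(t)\in\mathbb X$ on $[0,T]$ for some input $u(\cdot)$. Let $z$ be the trajectory from $x^\star$ for the model $g$, the same input and $d\equiv-\bar d$. By Definition 2, $z_1(t^\star)=0$ for some $t^\star\le T$. Moreover, $t^\star\ge\eta/V>1/\lambda$.

The difference $\delta:=x-z$ satisfies $\|\delta(0)\|\le\zeta(0)/\lambda^2$ and $\|\dot\delta\|\le\Lambda\|\delta\|+\|G\|\zeta$. Grönwall's inequality and $\zeta\le1$ give
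$$\|\delta(t)\|\le\frac{\zeta(t)}{\lambda^2}+\frac{\|G\|\zeta(t)}{\lambda-\Lambda}\le\frac{C_G\zeta(t)}{\lambda}\le\frac\eta4 .$$
On $[t^\star-1/\lambda,t^\star]$, we have $z_1\le V/\lambda\le\eta/4$, and hence $\chi(x_1)=1$. Integrating $\dot\delta_1\le\Lambda\|\delta\|-\zeta\chi(x_1)$ yields
$$x_1(t^\star)=\delta_1(t^\star)\le\frac{\zeta(t^\star)}{\lambda}\Big(\frac{1+\Lambda C_G}{\lambda}-(1-e^{-1})\Big)<0 .$$
This contradicts $x(t^\star)\in\mathbb X$. Thus, (11) forces a violation for every input.

**Part II [Change of measure]:** Let $\mathbb P$ describe the closed loop with the model $g$ and the operating disturbance $d$. Let $\tau$ be the first time at which
$$x_1\le a',\qquad x_1\ge b',\qquad\text{or}\qquad\|x-x^\star\|\le c_\eta\phi_{\rm out}.$$
Let $\tilde{\mathbb P}$ describe the closed loop with the model $g-\phi$ and the effective disturbance $\tilde d=d$ before $\tau$. From $\tau$ on, we choose $\tilde d$ as follows.

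- If $\|x(\tau)-x^\star\|\le c_\eta\phi_{\rm out}$, apply (11), shifted in time. Part I gives a violation.
- Otherwise, if $x_1(\tau)=a'$, apply $\tilde d\equiv-\bar d$. We have $v(x(\tau))\le d_0$, because $x_1$ would otherwise be increasing just before $\tau$. Either $x(\tau)\notin\mathbb X$, or (C1) gives a violation.
- Otherwise, $x_1(\tau)=b'$, and a violation has already occurred by (C2).

Hence, $\tau<\infty$ implies a violation under $\tilde{\mathbb P}$. Since the controller is safe, $\tilde{\mathbb P}[\tau\le t_N]\le p$.

Consider the record formed by the controller's random seed, the offline data, and the measurements $y_i$ with $i\le N$ and $t_i<\tau$. Up to time $\min\{\tau,t_N\}$, the state is the same causal function of this record in both experiments. In particular, the record determines the event $\{\tau\le t_N\}$.

Given the preceding entries, each online measurement in the record is Gaussian with variance $R^2$ in both experiments. The two means differ by at most $\phi_{\rm in}$, because $x_1(t_i)\in[a',b']$. For an offline measurement, they differ by at most $\|\phi\|_\infty$. By the chain rule, the Kullback–Leibler divergence between the two laws of the record is at most
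$$\frac{N\phi_{\rm in}^2+N_0\|\phi\|_\infty^2}{2R^2}.$$
Pinsker's inequality [16] now bounds $\mathbb P[\tau\le t_N]$ by the right-hand side of (4). Finally, $\Delta_N\le c_\eta\phi_{\rm out}$ implies $\tau\le t_N$. □

### A.4 Proof of Theorem 1

We construct non-negative functions $\phi$ for Proposition 1. Since $g$ is an interior point of $\mathcal G$ and (3) holds, the conditions $g-\phi\in\mathcal G$ and $\phi\le\min\{1,\bar d-d_0\}$ are satisfied once $\|\phi\|_k$ is small. If $\sqrt N\phi_{\rm in}$ is also small, the right-hand side of (4) is at most $p+\epsilon$.

It suffices to treat $n_g=1$. For $n_g>1$, multiply a function $\varphi(x_1)$ by $\prod_{i=2}^{n_g}\operatorname{sinc}^2(\gamma_0x_i)$. For small $\gamma_0>0$, this factor lies in $[0,1]$, is at least $1/2$ on $\mathbb X$, and has a bounded Fourier transform supported in the unit ball. The squared norm of the product is therefore at most $C\int|\hat\varphi(\xi)|^2e^{q(|\xi|+1)}\mathrm d\xi$. The function $q(\cdot+1)$ satisfies the same growth hypothesis as $q$.

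**Part 1:** We use the classical construction by infinite convolution [13]. For integers $j\ge j_0>\max\{q(1),1\}$, let $\xi_j:=\min\{\xi:q(\xi)\ge j\}$. The counting function $J(\xi):=\#\{j\ge j_0:\xi_j\le\xi\}$ satisfies $q-j_0\le J\le\max\{q,0\}$. Hence,
$$\sum_{j\ge j_0}\frac1{\xi_j}=\int_1^\infty\frac{J(\xi)}{\xi^2}\,\mathrm d\xi<\infty .$$
Increase $j_0$ until $\sum_{j\ge j_0}e/\xi_j<a'/2$.

Let the $U_j$ be independent and uniform on $[-1,1]$. The characteristic function of $\sum_j(e/\xi_j)U_j$ is $\prod_j\operatorname{sinc}(e\xi/\xi_j)$. Its modulus is at most $e^{-J(|\xi|)}\le e^{j_0-q(|\xi|)}$. The random variable therefore has a continuous density, and this density lies in $\mathcal H_k$.

Translate the density so that it is positive at $0$. Its support then lies in $(-a',a')$, and it is bounded away from zero on $[0,\eta]$ for small $\eta$. A sufficiently small multiple gives $\phi_{\rm in}=0$ and a value $\phi_{\rm out}>0$ that does not depend on $N$. We take $\Delta=c_\eta\phi_{\rm out}$.

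**Part 2:** Let $\phi_{\rm in}:=N^{-1/2}/\ln N$. Fix $\ell'>\ell$, and take $\psi$ and $\varrho$ from (F5) for $D_{\ell'}$ and $[a',b']$. Define
$$\phi(s):=\phi_{\rm in}\,e^{-s^2}\,T_m(\psi(s))^2,\qquad m:=\Big\lfloor\frac{\ln N}{4\ln\varrho}\Big\rfloor .$$
By (F1), $\phi\le\phi_{\rm in}$ on $[a',b']$, and $|\phi(z)|\le|e^{-z^2}|/\ln N$ on $D_{\ell'}$. Shifting the contour of the Fourier integral gives $|\hat\phi(\xi)|\le Ce^{-\ell'|\xi|/2}/\ln N$. Since $\ell'>\ell$, it follows that $\|\phi\|_k\le C/\ln N$.

Let $\theta':=\theta_{\ell'}(a'-\eta,b'-\eta)$. On $[0,\eta]$, (F1) and (9) give
$$\phi\ge c\,\phi_{\rm in}\,\varrho^{2m(1-\theta')}\ge c\,N^{-\theta'/2}/\ln N .$$
Choose $(\ell',a',b',\eta)$ so close to $(\ell,a,b,0)$ that $\theta'<\theta_\ell(a,b)+\epsilon$. The claim follows for large $N$.

**Part 3:** Keep the same $\phi_{\rm in}$, and let $\psi$ be the increasing affine map of $[a',b']$ onto $[-1,1]$. With $\alpha':=\alpha/(\alpha-1)$, define
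$$\phi(s):=\phi_{\rm in}\,T_m(\psi(s))^2\operatorname{sinc}^{2m+2}(\gamma s),\qquad m:=\Big\lfloor\frac{\alpha'\ln N}{4\ln\ln N}\Big\rfloor,\quad\gamma:=m^{-1/\alpha'} .$$
Again, $\phi\le\phi_{\rm in}$ on $[a',b']$.

On the real line, $|T_m(\psi(s))|\le C^m(1+|s|)^m$ and $(1+|s|)|\operatorname{sinc}(\gamma s)|\le2/\gamma$. Therefore,
$$\phi(s)\le\phi_{\rm in}\,C^m\gamma^{-2m}\operatorname{sinc}^2(\gamma s).$$
The Fourier transform of $\phi$ is supported in $|\xi|\le(2m+2)\gamma\le4m^{1/\alpha}$, where $q\le Cm$. Plancherel's theorem gives
$$\|\phi\|_k\le\phi_{\rm in}\exp\Big(\frac{2m\ln m}{\alpha'}+Cm\Big).$$
Since $\ln m=\ln\ln N-\ln\ln\ln N+O(1)$, the exponent is at most $\frac12\ln N$ for large $N$. Thus, $\|\phi\|_k\le1/\ln N$.

On $[0,\eta]$, we have $\operatorname{sinc}^{2m+2}(\gamma s)\ge e^{-o(m)}$, because $\gamma\to0$. By (F1),
$$\phi\ge\phi_{\rm in}\exp\big(2m\,(\operatorname{arccosh}|\psi(\eta)|-o(1))\big)\qquad\text{on }[0,\eta].$$
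As $(a',b',\eta)\to(a,b,0)$, we have $\frac{\alpha'}2\operatorname{arccosh}|\psi(\eta)|\to\kappa_\alpha(a,b)$. The remaining factor $c_\eta/\ln N$ equals $\exp(-o(\ln N/\ln\ln N))$, which proves the claim. □

### A.5 Proof of Lemma 2

System (8) satisfies a comparison principle: the state at any time is non-decreasing in the initial state, in $u$, in $d$ and in $g$.

We also need a perturbation estimate. Consider trajectories $x$ and $\tilde x$ with the same input and disturbance, for models $g,\tilde g\in\mathcal G$. Then
$$\frac{\mathrm d}{\mathrm dt}|x_1-\tilde x_1|\le-\frac{19}{20}|x_1-\tilde x_1|+|x_2-\tilde x_2|+|(g-\tilde g)(x_1)|, \tag{12}$$
and $x_2-\tilde x_2$ decays like $e^{-t}$. In particular, $h_g$ is Lipschitz, uniformly in $g\in\mathcal G$. For a constant input $r$ and $d=0$, the state converges exponentially to $x_g(r)$.

For $g=0$, the trajectory that defines the clearance of $(r,r)$ is
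$$x_1(t)=e^{-1}-(\bar u-r)te^{-t}+(r-e^{-1})e^{-t}. \tag{13}$$
For $r<\bar u$, its minimum is
$$H(r)=e^{-1}-(\bar u-r)e^{-1/(\bar u-r)}.$$
The function $H$ is increasing, with $H(1/4)<-0.08$, $H(1/e)=0$ and $H(1/2)>0.09$.

Now let $g_1,g_2\in\mathcal G$. By comparison with the constant models $\pm1/20$, the trajectory that defines $h_{g_1}(x_{g_2}(r))$ stays within $1/20$ of (13). Hence,
$$|h_{g_1}(x_{g_2}(r))-H(r)|\le1/20 . \tag{14}$$
The continuous, non-decreasing function $r\mapsto h_g(x_g(r))$ therefore has a zero $r^\star$, and every zero lies in $(1/4,1/2)$.

Let $r\in[r^\star,\bar u]$. For $t\ge3$, (13) shows that the trajectory from $x_g(r)$ satisfies $x_1(t)\ge1/10$. For $t\le3$, we compare it with the trajectory from $x_g(r^\star)$. The difference of the first components is initially at least $\frac{20}{21}(r-r^\star)$, and it decays at a rate of at most $21/20$. Consequently,
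$$h_g(x_g(r))\ge c\,(r-r^\star),\qquad r\in[r^\star,\bar u]. \tag{15}$$
This proves that the zero is unique. It also shows that the infimum defining $h_g(x^\star)=0$ is attained by time $3$.

*Claim 1.* By comparison, no input keeps $x_1$ higher than $u\equiv\bar u$ does. Thus, $x^\star$ is critical with $T=3$. Steady states with $r<r^\star$ have negative clearance and cannot be protected.

*Claim 2.* If $x\in\mathbb X$, $x_1<a$ and $v(x)\le0$, then $x\le x_g(r)$ for $r=x_1-g(x_1)<r^\star$. Hence, $h_g(x)<0$, which is (C1). Condition (C2) follows from $x_0\le x_g(\bar u)$. Moreover, $1/5<a<1<b$.

*Claim 3.* Apply $u=r^\star$, and switch permanently to $\bar u$ if $h_g(x)$ reaches zero. This policy maintains $x_1\ge0$ for all disturbances. For $d\equiv0$, both components of $x(t)$ remain strictly above those of $x^\star$. By (15), the switch never occurs, and $x(t)\to x^\star$ exponentially. □

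### A.6 Proof of Theorem 2

We first prove the extrapolation estimate. It is a variant of the polynomial method in [9–11].

**Lemma 3.** *Let $0<a'<b$ and $\|\phi_j\|_k\le2B_g$. Suppose that $|\phi_j|\le C\sqrt j\,2^{-j/2}$ on a set of nodes in $[a',b]$, and that every point of $[a',b]$ is within $2/j^3$ of a node. Let $w_j:=\max_{[0,b]}|\phi_j|$. Under the three hypotheses of Theorem 2, respectively:*

1. *$w_j\to0$;*
2. *$w_j\le C\sqrt j\,2^{-j\theta_{\ell'}(a',b)/2}$ for each fixed $\ell'\in(0,\ell)$;*
3. *$w_j\le2^{-j/2+(\kappa_\alpha(a',b)+o(1))j/\ln j}$.*

*Proof.* Suppose that the first claim fails. Along a subsequence, $w_j$ is bounded away from zero and $\phi_j$ converges weakly to some $\phi\in\mathcal H_k$. By (3), the convergence is uniform on $[0,b]$. Hence, $\phi\ne0$, while $\phi$ vanishes on $[a',b]$.

Assumption 2 and the Cauchy–Schwarz inequality show that $e^{-q/2}$ is integrable. Since $q$ is non-decreasing,
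$$\int_\xi^\infty|\hat\phi|\le\|\phi\|_k\Big(\int_\xi^\infty e^{-q}\Big)^{1/2}\le Ce^{-q(\xi)/4}.$$
Now (F4) gives $\phi=0$, a contradiction.

For the other two claims, $\phi_j$ extends analytically, with
$$|\phi_j(z)|^2\le4B_g^2\int e^{2|\xi||\operatorname{Im}z|-q(|\xi|)}\,\mathrm d\xi. \tag{16}$$
In each case, we choose below an increasing map $\psi$ with $\psi([a',b])=[-1,1]$, such that $F:=\phi_j\circ\psi^{-1}$ is analytic and bounded by some $K$ on $E_\varrho$. Let $\varrho_0:=\exp(\operatorname{arccosh}|\psi(0)|)$. The ratio $\varrho_0/\varrho$ will be bounded by a constant smaller than $1$.

Let $P$ be the Chebyshev series of $F$, truncated at a degree $m=O(j)$. By (F2) and (F3), $|F-P|\le CK\varrho^{-m}$ on $[-1,1]$, and $|F-P|\le CK(\varrho_0/\varrho)^m$ on $[\psi(0),1]$. The images of the nodes are $O(j^{-3})$-dense in $[-1,1]$, and $m^2j^{-3}\to0$. For large $j$, the derivative bound in (F2) thus shows that $\max_{[-1,1]}|P|$ is at most twice the maximum of $|P|$ over these images. The growth bound in (F2) then gives
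$$w_j\le C\big(\sqrt j\,2^{-j/2}+K\varrho^{-m}\big)\varrho_0^m. \tag{17}$$

For the second claim, take $\psi$ and $\varrho$ from (F5) for $D_{\ell'}$ and $[a',b]$. By (16), $K$ is a constant. By (9), $\varrho_0=\varrho^{1-\theta_{\ell'}(a',b)}$. The claim follows from (17) with $m=\lceil j\ln2/(2\ln\varrho)\rceil$.

For the third claim, let $\psi$ be affine and $\alpha'=\alpha/(\alpha-1)$. By (16) and Young's inequality, $K\le Ce^{C\varrho^{\alpha'}}$ for every $\varrho>1$. Fix $\epsilon>0$, and choose
$$m=\Big\lceil(1+\epsilon)\frac{\alpha'j\ln2}{2\ln j}\Big\rceil,\qquad\varrho=m^{1/\alpha'} .$$
Then $K\varrho^{-m}\le\exp(Cm-m\ln m/\alpha')\le2^{-j/2}$ for large $j$. Since $\frac{\alpha'}2\ln\varrho_0=\kappa_\alpha(a',b)$ and $\epsilon$ is arbitrary, the claim follows from (17). □

**Part I [Safety]:** By (14), $r=1/2$ always satisfies the condition in step 1, because $0.09-0.05>2^{-5}$. The set of admissible $r$ is closed, so $r_j$ is well defined. The sets $\mathcal G_j$ and the thresholds decrease, so $r_j$ is non-increasing.

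In a block of epoch $j$, the average noise exceeds $\tau_j$ in modulus with probability at most
$$2\exp\Big(-\frac{2^j\tau_j^2}{2R^2}\Big)=\frac{p\,2^{-j}}{j^3+1}.$$
A union bound over all blocks shows that, with probability at least $1-p$, the true function lies in every $\mathcal G_j$. This holds for any disturbance, and we work on this event from now on.

We have $h_g(x_0)>0$, and $x_1(t)\ge h_g(x(t))>0$ before an override. By continuity, $h_g(x)\ge0$ at the time of an override. Afterwards, comparison gives $x_1\ge0$ for every disturbance. Hence, the controller is safe.

**Part II [No override for $d\equiv0$]:** Until an override or the end of epoch $j$, the input satisfies $u\ge r_j$. Also, $x_0\ge x_g(r_j)$. By comparison, $x(t)\ge x_g(r_j)$. Step 1 with $g_2=g$ then gives $h_{\tilde g}(x(t))\ge2^{-j-4}$ for all $\tilde g\in\mathcal G_{j-1}$. Thus, the override is never triggered.

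**Part III [From model error to performance]:** Let
$$\bar w_j:=\sup_{\tilde g\in\mathcal G_j}\ \max_{[0,b]}|\tilde g-g| .$$
For $r\in[r^\star,\bar u]$, the first component of the trajectory that defines $h_g(x_g(r))$ stays in $[0,b]$. For $g_2\in\mathcal G_j$, we have $|s_{g_2}(r)-s_g(r)|\le\frac{20}{19}\bar w_j$. By (12) and (15),
$$h_{g_1}(x_{g_2}(r))\ge c\,(r-r^\star)-\tfrac{20}{19}\bar w_j\qquad\text{for all }g_1,g_2\in\mathcal G_j .$$
Since $g\in\mathcal G_j$, step 1 also implies $r_{j+1}>r^\star$. Therefore,
$$0<r_{j+1}-r^\star\le C(\bar w_j+2^{-j}). \tag{18}$$

At the end of the first block of epoch $j+1$, the state is within $Ce^{-c2^j}$ of $x_g(r_{j+1})$. Hence, for every sample index $N$ in epoch $j+2$,
$$\Delta_N\le C(\bar w_j+2^{-j}),\qquad 2^j\le N\le Cj^32^j. \tag{19}$$

**Part IV [Rates]:** Let $\tilde g\in\mathcal G_j$, and consider a block of epoch $j$ with input $r$. Both $g$ and $\tilde g$ pass the test in step 3. The block average of $(\tilde g-g)(x_1(t_i))$ thus has modulus at most $2\tau_j$. By exponential convergence, the block average of $|x_1(t_i)-s_g(r)|$ is at most $C2^{-j}$. Consequently,
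$$|(\tilde g-g)(s_g(r))|\le2\tau_j+C2^{-j}\le C\sqrt j\,2^{-j/2}.$$
The nodes $s_g(r)$ of epoch $j$ run from $s_g(r_j)<3/5$ to $b$, with spacing at most $2/j^3$.

Choose $\tilde g_j\in\mathcal G_j$ with $\max_{[0,b]}|\tilde g_j-g|\ge\bar w_j/2$, and apply Lemma 3 to $\phi_j=\tilde g_j-g$. Its first claim with $a'=3/5$ gives $\bar w_j\to0$. Together with (19), this proves part 1 of the theorem.

The hypotheses of parts 2 and 3 imply that of part 1. By (18), $s_g(r_j)\to a$ in both cases. Lemma 3 therefore applies for large $j$ with any fixed $a'\in(a,b)$. By (19), $j\ln2=\ln N-O(\ln\ln N)$. Substituting the second and third claims of Lemma 3 into (19), and then letting $a'\to a$ and $\ell'\to\ell$, proves parts 2 and 3. □
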